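# MULTIVARIATE DENSITY ESTIMATION WITH MIXED SOBOLEV GAUSSIAN PROCESS PRIORS IS NOT UNIVERSALLY CONSISTENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density estimation on $[0,1]^d$ is considered for a log-density with a tensor product Gaussian prior of Sobolev order $s>1/2$, either exact or discretized on a sparse grid. The regularization parameter $\alpha$, the precision of the prior, is assumed to be bounded away from zero. For $d\ge3$ a single density is constructed at which the maximum a posteriori estimator, the posterior mean, and the posterior are inconsistent for every such prior, however $\alpha$ and the grid level are chosen. As the resolution grows, the $L_1$-error tends to its largest possible value 2. For $d\ge2$ and prescribed parameters of growing resolution, the method is consistent throughout $L\log L$, but not throughout $L(\log L)^\sigma$ for any $\sigma<1$. For a fixed exact prior and $d\ge 2$, the fraction of outliers which destroys the estimate is $1/\log n$ up to a factor $\log\log n$. In contrast, isotropic Sobolev priors of integer order can be tuned to be consistent at any given density.

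**Key words.** density estimation, Gaussian process priors, sparse grids, posterior inconsistency

**AMS subject classifications.** Primary, 62G07; Secondary, 62G20, 41A63, 65D15

## 1. Introduction.

> … the convergence might be extremely slow or consistency might even fail.
> *Ismaël Castillo, on nonparametric priors* [1].

This warning concerns the first property one asks of a density estimator: given enough data, it should find the true density $f_0$. Kernel estimators with suitable bandwidths do so in the $L_1$-norm for every $f_0$ and in every dimension [2]. They are *universally consistent*.

A different approach, which goes back to Leonard [3] and Silverman [4], models $\log f_0$ by a Gaussian process or penalizes its roughness. Griebel and Hegland [5] developed a finite element method for the resulting maximum a posteriori (MAP) estimator. They use a product covariance kernel, whose Cameron–Martin space is a Sobolev space of dominating mixed smoothness. They argue for the $L_1$-norm as the error measure and propose sparse grids [6] for higher dimensions; see also [7]. The statistical error and the choice of the regularization parameter $\alpha$ are outside the scope of their paper. Related tensor product penalties underlie smoothing spline density estimation [8].

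The convergence theory for such methods [9, 10, 11, 12] concerns densities of finite entropy, mostly with a continuous logarithm. Schwartz's Kullback–Leibler condition [13] also forces finite entropy for these priors. That condition is not necessary for consistency in general [14], so one may hope that a well-tuned method is universally consistent. The classical examples of inconsistent posteriors use generic priors [15] or priors designed for the purpose [16], and do not decide this question.

Here we show that the answer is negative. We treat products of Sobolev kernels of a common order $s>1/2$, with or without sparse grid discretization, and we always assume $\alpha\ge\alpha_0$ for some arbitrary $\alpha_0>0$. Our main result, Theorem 1, gives for each $d\ge3$ one density at which all these methods fail. No choice of $\alpha$ and of the grid level helps, even one which uses knowledge of $f_0$. The density is constant outside a set of arbitrarily small measure, and it necessarily has infinite entropy. For $d\ge2$ and prescribed parameters we then locate the boundary of consistency in terms of integrability (Theorem 2) and outliers (Theorem 3). Theorem 4 shows that the phenomenon of Theorem 1 does not occur for isotropic Sobolev priors of integer order.

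The reason for the failure is a counting error. Suppose that a small mass $\theta$ lies in the intersection of $J$ sets, each a union of thin boxes of a different shape. A mixed Sobolev prior can resolve each set without resolving any of their intersections. The estimator then treats the $J$ excesses of mass as independent. If $J\theta$ is large, they absorb almost all its mass.

Overlapping boxes are familiar from Bohr's construction in differentiation theory [17], and Riesz products from hyperbolic cross approximation [18]. We adapt these ideas to a nonlinear estimator. To defeat every parameter choice, we arrange that the same mass is miscounted over a whole range of resolutions. This is where we need a third dimension.

The paper proceeds as follows. Section 2 introduces the estimators, section 3 derives an error bound from duality, and section 4 determines what the approximation spaces resolve. Section 5 contains the construction and the main theorem. Section 6 treats the limits of consistency.

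## 2. The MAP framework with mixed Sobolev priors.

**2.1. The estimators.** Let $T=[0,1]^d$, and let $|E|$ be the Lebesgue measure of $E\subset T$. We identify densities with measures and write $\rho(v)=\int v\,d\rho$. For bounded $u$ and densities $f,g$ put

$$\gamma(u)=\log\int_Te^u,\qquad f_u=e^{u-\gamma(u)},\qquad D(f\|g)=\int_Tf\log\frac fg,\qquad \operatorname{Ent}(f)=D(f\|1).$$

Let $H$ be a reproducing kernel Hilbert space on $T$ whose kernel satisfies

$$\|k_t-k_{t'}\|_H\le C|t-t'|^\omega \tag{1}$$

for some $\omega>0$. Set $C_H=\sup_t\|k_t\|_H$ and $K\rho=\int k_t\,d\rho(t)$. For a closed subspace $V\subset H$ with orthogonal projection $\Pi$, write

$$\|\rho\|_*=\|\Pi K\rho\|_H=\sup\{\rho(v):v\in V,\ \|v\|_H\le1\}.$$

Let $P_n$ be the empirical measure of the data $t_1,\dots,t_n$. Throughout,

$$\alpha\ge\alpha_0>0,\qquad\lambda=\alpha/n.$$

As in [5], the MAP estimator is $\hat f=f_{\hat u}$, where $\hat u$ is the unique minimizer in $V$ of

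$$j(u)=\frac\lambda2\|u\|_H^2+\gamma(u)-P_n(u).$$

The corresponding prior is the law of $u=\alpha^{-1/2}\sum_ix_ie_i$, with an orthonormal basis $(e_i)$ of $V$ and independent standard normal $x_i$. By (1) it is a Gaussian measure on $C(T)$, and the series converges in $C(T)$ almost surely and in mean square [19]. The posterior $\mu$ has a density proportional to $\exp(nP_n(u)-n\gamma(u))$ with respect to the prior. The posterior mean is $\bar f=\int f_u\,d\mu(u)$.

For independent data with density $f_0$, we call the method *consistent at* $f_0$ if $\|\hat f-f_0\|_1$ and $\int\|f_u-f_0\|_1\,d\mu$ tend to zero in probability. Our lower bounds concern

$$\mathcal E_n=\min\{\|\hat f-f_0\|_1,\ \|\bar f-f_0\|_1\}.$$

By Jensen's inequality they also hold for $\int\|f_u-f_0\|_1\,d\mu$. The data will enter only through

$$Z_n=n\|K(P_n-f_0)\|_H^2,\qquad \mathbb EZ_n\le C_H^2, \tag{2}$$

which depends on neither $\alpha$ nor $V$.

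**2.2. Product priors and sparse grids.**

DEFINITION 1. *The prior is a mixed Sobolev prior of order $s>1/2$ if $H=H_1\otimes\dots\otimes H_d$, where each $H_j$ is a closed subspace of $H^s(0,1)$ which contains $C_c^\infty(0,1)$ and carries an equivalent Hilbert norm.*

Condition (1) then follows from the univariate Sobolev embedding. The prior of [5] has $H_j=H_0^1(0,1)$. The Brownian sheet and products of Matérn kernels of equal order are further examples.

Fix an integer $m\ge s$. Let $\Sigma_i$ be the $C^{m-1}$ splines of degree $m$ on the uniform grid of width $2^{-i}$. For $\kappa\in\mathbb N_0^d$ write $|\kappa|=\sum_j\kappa_j$. The sparse grid spaces are

$$V_\ell=\sum_{|\kappa|\le\ell}U_\kappa,\qquad U_\kappa=\bigotimes_{j=1}^d(\Sigma_{\kappa_j}\cap H_j),$$

and we set $V_\infty=H$. For a mixed Sobolev prior we always take $V=V_\ell$ with $\ell\in\mathbb N_0\cup\{\infty\}$. The *resolution* of the method is

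$$L=\min\Big\{\ell,\ \frac1{2s}\log_2\frac1\lambda\Big\}.$$

Constants $C$ never depend on $n$, $\alpha$, $\ell$, or the data.

## 3. The dual problem and an error bound.

The dual of the MAP problem balances entropy against fit to the data [5, section 3.2]. As in the method of Prager and Synge [20], a primal and a dual trial function together give an error bound. The same bound holds for the posterior. Only (1) is needed in this section.

PROPOSITION 1. *There are numbers $\tau_n\to0$, depending only on $H$ and $\alpha_0$, with the following property. For all data, all $w\in V$, and all densities $g$ of finite entropy, both $D(\hat f\|f_w)$ and $\int D(f_u\|f_w)\,d\mu$ are at most*

$$D(g\|f_w)+\frac1{2\lambda}\|\Pi K(P_n-g)-\lambda w\|_H^2+\tau_n. \tag{3}$$

*Proof.* Let $\mathsf E$ denote expectation over $u$, either under $\mu$ or under the point mass at $\hat u$. Put $u^\circ=\mathsf Eu$ and $f^\circ=\mathsf Ef_u$. We first show that

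$$\lambda u^\circ=\Pi K(P_n-f^\circ),\qquad \mathsf E f_u(u)\le f^\circ(u^\circ)+\tau_n. \tag{4}$$

For the point mass the first relation is the Galerkin equation, and the second is trivial.

For $\mu$ put $y_i=\alpha^{-1/2}f_u(e_i)$. The likelihood is at most $e^{2n\|u\|_\infty}$, so it has all moments under the prior by Fernique's theorem. Gaussian integration by parts gives

$$\mathsf E\,\partial_{x_i}F=\mathsf E\big[F\,(x_i+ny_i-n\alpha^{-1/2}P_n(e_i))\big].$$

The choice $F=1$ yields the first relation in (4). The choices $F=x_i-\mathsf Ex_i$ and $F=y_i-\mathsf Ey_i$ yield

$$\operatorname{Var}x_i+n\operatorname{Cov}(x_i,y_i)=1,\qquad \operatorname{Cov}(x_i,y_i)+n\operatorname{Var}y_i\le f^\circ(e_i^2)/\alpha.$$

Consequently,

$$\mathsf Ef_u(u)-f^\circ(u^\circ)=\sum_i\operatorname{Cov}(x_i,y_i)\le\sum_i\min\{1/n,\ f^\circ(e_i^2)/\alpha\}.$$

Take an $\eta$-net of $\{k_t:t\in T\}$ with $N(\eta)$ elements, and let the first basis vectors span its projection onto $V$. The sum of $e_i(t)^2$ over the remaining vectors is at most $\eta^2$. Thus (4) holds with $\tau_n=\inf_\eta\,(N(\eta)/n+\eta^2/\alpha_0)$.

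Now (4) and the convexity of $\gamma$ give

$$\begin{aligned}\mathsf ED(f_u\|f_w)&\le f^\circ(u^\circ-w)-\gamma(u^\circ)+\gamma(w)+\tau_n\\&=j(w)-j(u^\circ)-\tfrac\lambda2\|u^\circ-w\|_H^2+\tau_n.\end{aligned}$$

Since $g(u)-\gamma(u)\le\operatorname{Ent}(g)$, every $u\in V$ satisfies

$$-j(u)\le\operatorname{Ent}(g)+\frac1{2\lambda}\|P_n-g\|_*^2. \tag{5}$$

Finally, $j(w)+\operatorname{Ent}(g)=D(g\|f_w)-(P_n-g)(w)+\frac\lambda2\|w\|_H^2$. Completing the square gives (3). ∎

For data from $f_0$, we measure the quality of a pair $(g,w)$ by

$$\Gamma(g,w)=D(g\|f_w)+\lambda\|w\|_H^2+\lambda^{-1}\|f_0-g\|_*^2.$$

COROLLARY 1. *For $f\in\{\hat f,\bar f\}$ and every $E\subset T$ of positive measure,*

$$D(f\|f_w)\le C(1+Z_n+\Gamma(g,w)),\qquad f(E)\log\frac1{f_w(E)}\le C(1+Z_n+\Gamma(g,w)).$$

*Proof.* The first bound follows from (3), the convexity of $D$, and $n\lambda\ge\alpha_0$. Restricting the divergence to the partition $\{E,T\setminus E\}$ shows that the left side of the second is at most $D(f\|f_w)+\log2$. ∎

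To prove failure it therefore suffices to find a pair with bounded $\Gamma$ for which $f_w$ is almost singular to $f_0$.

## 4. Approximation spaces and their resolution.

From here to the end of section 6.2, the prior is a mixed Sobolev prior. We use two standard univariate estimates [21]. Splines $v\in\Sigma_i$ satisfy the Bernstein inequality $\|v\|_{H^s}\le C2^{si}\|v\|_2$. By the Jackson inequality, every $v\in H^s(0,1)$ has $L_2$-distance at most $C2^{-si}\|v\|_{H^s}$ from the piecewise polynomials of degree $m$ on the grid of width $2^{-i}$.

A function has *shape* $p\in\mathbb N_0^d$ if it is constant on the dyadic boxes with sides $2^{-p_1},\dots,2^{-p_d}$. For $h\in\mathbb N$, let $B(p,h)$ be the set of $t$ for which some $2^{p_j}t_j$ lies within $m2^{-h}$ of an integer. Then $|B(p,h)|\le2dm2^{-h}$.

LEMMA 1. *Let $\psi$ have shape $p$, and let $|p|+dh\le L-\Delta$ with $\Delta\ge0$. There is a function $0\le\chi\le1$, equal to $1$ outside $B(p,h)$, such that $\chi\psi\in V_\ell$ and*

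$$\sqrt\lambda\,\|\chi\psi\|_H\le C2^{-s\Delta}\|\psi\|_\infty.$$

*Proof.* In coordinate $j$, add those normalized B-splines of level $p_j+h$ whose support lies in a single dyadic subinterval of $[0,1]$ of level $p_j$. They belong to $H_0^m\subset H_j$. Let $\chi$ be the product of these $d$ sums. Then $\chi\psi\in U_{p+(h,\dots,h)}\subset V_\ell$. The tensor product of the Bernstein inequalities gives $\|\chi\psi\|_H\le C2^{s(|p|+dh)}\|\psi\|_\infty$, and $\sqrt\lambda\le2^{-sL}$. ∎

Let $\xi_i(x)=\pm1$ according to whether the $i$th binary digit of $x$ is 0 or 1. A *Walsh function* is a finite product $W(t)=\prod_j\prod_{i\in I_j}\xi_i(t_j)$. We say that it has *depth* $p$ if, for each $j$ with $p_j>0$, the set $I_j$ contains at least $m+1$ indices larger than $p_j$.

LEMMA 2. *If $W$ has depth $p$ and $|p|\ge L+\Delta$ with $\Delta>0$, then $\|W\|_*\le C2^{-s\Delta}\sqrt\lambda$.*

*Proof.* On a dyadic interval of level $p_j$, the variable $t_j$ is an affine function of the independent signs $\xi_i$, $i>p_j$. Hence, if $p_j>0$, the $j$th factor of $W$ is orthogonal to the piecewise polynomials of degree $m$ on that level.

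If $L=\ell$, every $\kappa$ with $|\kappa|\le\ell$ has $\kappa_j<p_j$ for some $j$. Then $W$ annihilates $V_\ell$. Otherwise $\sqrt\lambda=2^{-sL}$, and the product of the Jackson inequalities gives $\|KW\|_H\le C2^{-s|p|}$. ∎

## 5. Inconsistency for every choice of the parameters.

**5.1. Construction of the density.** Let $d\ge2$. The density will be a product of independent *generations* $a\ge a_0$. Put

$$R_a=2^{\lceil\sqrt a\rceil},\qquad N_a=R_a^{d-1},\qquad M_a=N_a^2=2^{b_a}.$$

Two sequences of integers remain at our disposal, subject to

$$R_a\le J_a\le N_a,\qquad q_a\ge2^{ca} \tag{6}$$

for some $c>0$. Let $\theta_a=a/J_a$. Given $0<\varepsilon\le1/4$, take $a_0$ so large that $\sum_{a\ge a_0}a2^{-\sqrt a}\le\varepsilon$. Then $\sum\theta_a\le\varepsilon$. We omit the index $a$ when discussing one generation.

Write each $l\in\{0,\dots,N-1\}$ in base $R$, with digits $l_2,\dots,l_d$, and define

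$$p_l=\Big(l+J\sum_{j=2}^dl_j,\ \ J(R-l_2),\ \dots,\ J(R-l_d)\Big),\qquad\Lambda=(d-1)JR.$$

For $l\ge1$, obtain $l^-$ by lowering one nonzero digit of $l$ by one. With $\vee$ denoting the componentwise maximum,

$$|p_l|=\Lambda+l,\qquad|p_l\vee p_{l'}|\ge\Lambda+l+J\quad(l'<l),\qquad|p_l\vee p_{l^-}|=\Lambda+l+J. \tag{7}$$

Indeed, if $l'<l$, some digit of $l'$ is smaller than that of $l$, so some component of $p_{l'}$ exceeds that of $p_l$ by at least $J$. For $l'=l^-$ exactly one component is larger, and by exactly $J$.

Next we assign binary digits to the indices. Let

$$\nu_a=\sum_{a'=a_0}^aa'b_{a'}N_{a'}\le2^{C\sqrt a}.$$

Go through the pairs $(a,l)$ in lexicographic order. In each coordinate $j$, choose $ab_a$ digit positions which have not been used before, from among the $\nu_a$ integers following $q_a(p_l)_j$. This is possible by the definition of $\nu_a$. Divide them into $b_a$ groups of size $a$. Multiplying the signs in the $i$th groups of all coordinates gives a Walsh function $\zeta_{l,i}$.

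Under Lebesgue measure, the $\zeta_{l,i}$ of all generations are independent symmetric signs. Define

$$Y_l=\prod_{i=1}^{b}(1+\zeta_{l,i})=M\mathbf 1_{A_l},\qquad G_S=1-\theta+\theta\prod_{l\in S}Y_l,\qquad G=G_{\{0,\dots,N-1\}}. \tag{8}$$

Here $|A_l|=1/M$, and $G_S$ is the marginal density of $G$ for the signs with indices in $S$.

Let $F_a=\prod_{a'\le a}G_{a'}$ be the product of the densities $G$ of the generations up to $a$. Since $\|F_a-F_{a-1}\|_1\le2\theta_a$, the limit

$$f_0=\lim_{a\to\infty}F_a$$

exists in $L_1$ and is a density. It is at least $1-\varepsilon$. It is constant outside the union of the sets $\Omega_a=\bigcap_lA_l$, which has measure at most $\varepsilon$.

We have $\log G_a\le\mathbf 1_{\Omega_a}N_a\log M_a$ and $f_0(\Omega_a)\le2\theta_a$. Hence, for $0<\sigma<1$,

$$\int_Tf_0(\log_+f_0)^\sigma\le2\sum_a\theta_a(N_a\log M_a)^\sigma. \tag{9}$$

We write $f_0\in L(\log L)^\sigma$ if the left side is finite. On the other hand, $\operatorname{Ent}(f_0)=\infty$, because

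$$\operatorname{Ent}(f_0)\ge\operatorname{Ent}(G_a)\ge\theta_aN_a\log M_a-1\to\infty.$$

The difference $F_a-F_{a-1}$ is a combination of at most $2^{\nu_a}$ Walsh functions with coefficients bounded by 1. If $a>m$, each has a depth $p$ with $|p|\ge q_a$. Lemma 2 and (6) therefore give

$$\|f_0-F_{a^*}\|_*\le C\sqrt\lambda\sum_{a>a^*}2^{\nu_a-sq_a/2}\le C\sqrt\lambda, \tag{10}$$

provided that $a^*\ge\max(m,a_0)$ and $q_a\ge2L$ for all $a>a^*$.

**5.2. The comparison densities.** Fix a generation and an integer $r$. Call $l\in\{0,\dots,N-1\}$ *hidden* if $l>r$, *linked* if $1\le l\le r-J$, and *free* otherwise. Put $c_l=\tilde c_l=1$ for hidden $l$ and $c_l=\tilde c_l=G_{\{l\}}$ for free $l$. For linked $l$ put

$$c_l=\frac{G_{\{0,\dots,l\}}}{G_{\{0,\dots,l-1\}}},\qquad\tilde c_l=\frac{G_{\{l^-,l\}}}{G_{\{l^-\}}}.$$

Each factor is a conditional density for the signs with index $l$, given those with smaller indices. Thus

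$$g^r=\prod_lc_l,\qquad\tilde g^r=\prod_l\tilde c_l$$

are densities. The first reproduces the coarse Walsh coefficients of $G$. The second is a tree approximation to the first, of the type introduced by Chow and Liu [22]. Its logarithm is a sum of coarse step functions.

LEMMA 3. (a) *Let $W$ be a product of some of the $\zeta_{l,i}$, and let $S$ be the set of indices $l$ which occur. If $G(W)\ne g^r(W)$, then $|\bigvee_{l\in S}p_l|\ge\Lambda+r+1$.*

(b) *For $r'\in\{r,r+1\}$ one has $D(g^{r'}\|\tilde g^r)\le\delta_a$, where $\delta_a$ does not depend on $r$ and $\sum_a\delta_a<\infty$.*

*Proof.* (a) The marginal of $g^r$ on $S$ is $G_S$ if $S\subset\{0,\dots,r-J\}$, and also if $S=\{l\}$ with $l\le r$. In all other cases (7) gives the stated inequality.

(b) Let $X_l=\mathbf 1_{A_l}$ and $\operatorname{Sh}(x)=-x\log x-(1-x)\log(1-x)$. The divergence is the sum over $l$ of $g^{r'}(\log(c_l/\tilde c_l))$, where $c_l$ refers to $r'$ and $\tilde c_l$ to $r$.

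Suppose that $l$ is linked for $r'$. Then $X_0,\dots,X_l$ have the same law under $g^{r'}$ as under $G$. If $l$ is also linked for $r$, its term is the conditional Shannon entropy of $X_l$ given $X_{l^-}$, minus that given $X_0,\dots,X_{l-1}$. Since $G(X_l\ne X_{l^-})\le2/M$, it is at most $\operatorname{Sh}(2/M)$. At most one index is linked for $r'$ and free for $r$. Its term is at most the entropy of $X_l$, hence at most $\operatorname{Sh}(2\theta)$.

At most one index is free for $r'$ and hidden for $r$. Its term is $\operatorname{Ent}(G_{\{l\}})\le\theta\log M$, by convexity. All other terms vanish. We may thus take

$$\delta_a=N_a\operatorname{Sh}(2/N_a^2)+\operatorname{Sh}(2\theta_a)+\theta_a\log M_a,$$

which is summable. ∎

We call generation $a$ *active* at resolution $L$ if

$$(\Lambda_a+J_a-1)\,q_a\le L-\sqrt L<(\Lambda_a+N_a)\,q_a. \tag{11}$$

PROPOSITION 2. *There are constants $L_0$ and $C$ such that, whenever $L\ge L_0$ and generation $a$ is active,*

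$$\mathcal E_n\ge2-C(1+Z_n)/a.$$

*Proof.* Throughout, $L$ is sufficiently large. Let $a^*$ be the largest integer with $2^{ca^*}\le L^2$, and put $\nu=\nu_{a^*}$. Then $a^*\le C\log L$, $\nu=L^{o(1)}$, and (10) applies. For each generation $a\le a^*$ let

$$r_a^\pm=\big\lfloor(L\pm\sqrt L)/q_a\big\rfloor-\Lambda_a,$$

and define

$$g=\prod_{a\le a^*}g_a^{r_a^+},\qquad\tilde g=\prod_{a\le a^*}\tilde g_a^{r_a^-}.$$

If $q_a\ge2\sqrt L$, then $r_a^+-r_a^-\le1$. Otherwise $r_a^-\ge N_a+J_a$, because $\Lambda_a+N_a+J_a=L^{o(1)}$. In that case $g_a^{r_a^+}=g_a^{r_a^-}$. Independence of the generations and Lemma 3(b) give

$$D(g\|\tilde g)\le\sum_a\delta_a\le C. \tag{12}$$

*The dual trial function.* The difference $F_{a^*}-g$ is a combination of at most $2^\nu$ Walsh functions with coefficients bounded by 2. The coefficients of both densities factor over the generations. If they differ for some $W$, they therefore differ in some generation $a$. This generation has $a>m$, since $g_a^{r_a^+}=G_a$ for $a\le m$ and large $L$.

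No digit was used twice, so Lemma 3(a) shows that $W$ has a depth $p$ with

$$|p|\ge q_a(\Lambda_a+r_a^++1)>L+\sqrt L.$$

Lemma 2 and (10) yield

$$\|f_0-g\|_*\le C\big(1+2^{\nu-s\sqrt L}\big)\sqrt\lambda\le C\sqrt\lambda. \tag{13}$$

*The primal trial function.* The function $\log\tilde g$ is a sum of at most $\nu$ nonzero terms $\log\tilde c_l$. Each is bounded in modulus by $\log(2M_a^2)\le\nu$. Such a term has shape $q_ap_l+(\nu,\dots,\nu)$ if $l$ is free, and shape $q_a(p_l\vee p_{l^-})+(\nu,\dots,\nu)$ if $l$ is linked. By (7), both shapes satisfy $|p|\le L-\sqrt L+d\nu$.

Apply Lemma 1 to each term with $h=\lfloor\sqrt L/(2d)\rfloor$ and $\Delta=\sqrt L/4$, and add the results. This gives $w\in V_\ell$ with

$$\sqrt\lambda\,\|w\|_H\le C\nu^22^{-s\sqrt L/4}\le1.$$

We have $w=\log\tilde g$ outside a set of measure at most $C\nu2^{-h}$. Moreover $|w|\le\nu^2$, $|\log\tilde g|\le\nu^2$, and $g\le2^\nu$. Since $\nu^2=o(h)$,

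$$\|e^w-\tilde g\|_1+g(|w-\log\tilde g|)\le2^{-h/2}.$$

It follows that $\|f_w-\tilde g\|_1\le2^{1-h/2}$ and $D(g\|f_w)\le D(g\|\tilde g)+1$. Together with (12) and (13), this shows that $\Gamma(g,w)\le C$.

*The separating set.* Now let $a$ be the active generation and $r=r_a^-$. Then $a\le a^*$, and (11) means that $J-1\le r\le N-1$. Let $E$ be the set on which none of the $J$ events $A_l$, $r-J<l\le r$, occurs. Under $\tilde g$ these events are independent, and each has probability at least $\theta$. Hence

$$f_w(E)\le(1-\theta)^J+2^{1-h/2}\le2e^{-a},$$

where we used $J\theta=a\le C\log L$. Corollary 1 gives $f(E)\le C(1+Z_n)/a$ for $f\in\{\hat f,\bar f\}$. In contrast,

$$f_0(E)=(1-\theta)(1-1/M)^J\ge1-2\theta_a.$$

The assertion follows from $\|f-f_0\|_1\ge2(f_0(E)-f(E))$ and $\theta_a\le C/a$. ∎

**5.3. The main theorem.** For $d\ge3$ the intervals (11) can be made to cover a half-line.

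THEOREM 1. *Let $d\ge3$ and $0<\varepsilon\le1/4$. There is a density $f_0\ge1-\varepsilon$ on $[0,1]^d$ which is constant outside a set of measure at most $\varepsilon$, belongs to $L(\log L)^\sigma$ for all $0<\sigma<(d-2)/(d-1)$, and has the following properties for every mixed Sobolev prior, every spline degree $m\ge s$, and every $\alpha_0>0$.*

(a) *There are $C$ and $L_0$ such that, for all $n$ and all $\alpha\ge\alpha_0$ and $\ell\le\infty$ with $L\ge L_0$,*

$$\mathcal E_n\ge2-\frac{C(1+Z_n)}{\log L}.$$

(b) *For every $\eta>0$ there is $\delta>0$ such that, for each $n$, with probability at least $1-\eta$,*

$$\mathcal E_n\ge\delta\quad\text{simultaneously for all }\alpha\ge\alpha_0\text{ and all }\ell\le\infty.$$

*Proof.* Put $\varrho=1+1/d$ and choose

$$J_a=R_a^{d-2},\qquad q_a=\lfloor\varrho^a/N_a\rfloor.$$

Then (6) holds for large $a_0$, and $f_0$ depends only on $d$ and $\varepsilon$. The sum in (9) converges if $\sigma(d-1)<d-2$.

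We have $\Lambda_a=(d-1)N_a$ and $J_a=o(N_a)$. The endpoints in (11) are therefore $(d-1+o(1))\varrho^a$ and $(d+o(1))\varrho^a$. Since $\varrho<d/(d-1)$, consecutive intervals eventually overlap. Thus every large $L$ has an active generation, with $a$ comparable to $\log L$. Proposition 2 gives (a).

For (b), let $z=C_H^2/\eta$. By (2), $Z_n\le z$ with probability at least $1-\eta$. On this event, (a) gives $\mathcal E_n\ge1$ whenever $L$ exceeds some $L_1=L_1(z)$.

For $L\le L_1$, one fixed $a^*$ satisfies the conditions of (10). Corollary 1 with $g=F_{a^*}$ and $w=0$ bounds $\operatorname{Ent}(\hat f)$ and $\operatorname{Ent}(\bar f)$ by a constant $C(z)$. By Fatou's lemma, the densities with entropy at most $C(z)$ form a closed subset of $L_1$. It does not contain $f_0$, so it has positive distance from $f_0$. ∎

For a fixed exact prior, (a) says that the error tends to 2 in probability along the whole sequence of sample sizes. The posterior mass of every $L_1$-ball around $f_0$ of radius less than 2 then tends to zero.

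Because (b) holds simultaneously for all parameters, it covers cross validation, empirical Bayes, and oracle choices of $\alpha\ge\alpha_0$ and $\ell$. It also covers hyperpriors on these parameters, since the posterior expected error is then an average of quantities bounded below by $\delta$.

## 6. The limits of consistency.

**6.1. Integrability.** In sections 6.1 and 6.2, the parameters are deterministic sequences $\alpha_n\ge\alpha_0$ and $\ell_n\le\infty$ with resolution $L_n\to\infty$.

That finite entropy leads to convergence is a familiar principle, both for posteriors [13, 16, 10] and for maximum entropy approximation [23]. We need a version which allows outliers in the sense of Huber [24].

PROPOSITION 3. *Let $\operatorname{Ent}(f_0)<\infty$. Let the data be independent with law $(1-\theta_n)f_0+\theta_n\rho_n$, where the $\rho_n$ are arbitrary probability measures on $T$ and $\theta_n\log(n/\alpha_n)\to0$. Then $\|\hat f-f_0\|_1$ and $\int\|f_u-f_0\|_1\,d\mu$ tend to zero in probability.*

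*Proof.* Let $\eta>0$. Truncate $\log f_0$, approximate it by a dyadic step function, and apply the cutoff from the proof of Lemma 1. By dominated convergence this gives a fixed $w\in\bigcup_{\ell<\infty}V_\ell$ with $D(f_0\|f_w)<\eta$. Partition $T$ into finitely many cubes $Q$ on which $\|k_t-k_{t'}\|_H\le\eta$.

If $t_i\in Q$ was drawn from $f_0$, let $g_i=f_0\mathbf 1_Q/f_0(Q)$. If $t_i$ is an outlier, let $g_i$ be uniform on a cube in $T$ of side $\lambda^{1/\omega}$ containing $t_i$. Put $g=n^{-1}\sum_ig_i$.

Given which points are outliers, the vectors $k_{t_i}-Kg_i$ of the other points are independent, centered, and bounded by $\eta$. For the outliers they are bounded by $C\lambda$. Hence

$$\lambda^{-1}\mathbb E\|K(P_n-g)\|_H^2\le2\eta^2/\alpha_0+C\lambda.$$

On each $Q$, the average of the $g_i$ over the points drawn from $f_0$ equals $f_0$ times a factor which tends to 1 in probability. Each outlier has $D(g_i\|f_w)\le C\log(1/\lambda)$ for large $n$. By convexity, $D(g\|f_w)\le\eta+o_P(1)$.

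Finally, $w\in V_{\ell_n}$ for large $n$ and $\lambda\|w\|_H^2\to0$. Apply Proposition 1 and Pinsker's inequality $\|f-f_w\|_1^2\le2D(f\|f_w)$, and let $\eta\to0$. ∎

THEOREM 2. *Let $d\ge2$, and fix a mixed Sobolev prior and parameters $\alpha_n\ge\alpha_0$, $\ell_n$ with $L_n\to\infty$. The method is consistent at every density in $L\log L$. There is a density which belongs to $L(\log L)^\sigma$ for all $0<\sigma<1$ and for which $\mathcal E_n\to2$ in probability along a subsequence.*

*Proof.* The first statement is Proposition 3 with $\theta_n=0$.

For the second take $J_a=N_a$, so that (9) is finite for all $\sigma<1$. Put $B_a=\Lambda_a+N_a-1$, and choose increasing $n_a$ so large that

$$q_a=\big\lfloor(L_{n_a}-\sqrt{L_{n_a}})/B_a\big\rfloor\ge\max(B_a,2^a).$$

Then $B_aq_a\le L_{n_a}-\sqrt{L_{n_a}}<(B_a+1)q_a$. Thus generation $a$ is active at $L_{n_a}$, and Proposition 2 applies. ∎

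**6.2. Outliers.** Changing a fraction $\theta$ of the data changes a kernel estimate with a given bandwidth by at most $2\theta$ in $L_1$. For the present method a vanishing fraction can be fatal, and the condition of Proposition 3 is nearly sharp.

THEOREM 3. *Under the assumptions of Theorem 2, let $\theta_n\to0$ and $\theta_nL_n/\log L_n\to\infty$. There are densities $\rho_n$ such that, for data from $f_{0,n}=1-\theta_n+\theta_n\rho_n$, the $L_1$-distances of $\hat f$ and $\bar f$ from $f_{0,n}$, and hence from the uniform density, tend to $2$ in probability.*

*Proof.* We use a single generation with a more economical choice of digits. Let $L=L_n$ be large and $\theta=\theta_n\le1/2$. Choose $M=2^b$ with $L^2\le M<2L^2$, and put

$$q=c_1b,\qquad\Lambda=\lfloor L-q/2\rfloor,\qquad J=\lfloor\Lambda/q\rfloor,$$

where $c_1$ is a fixed integer with $sc_1\ge9$ and $c_1\ge6(2m+2+d)$. Then $J$ is comparable to $L/\log L$, so $J\theta\to\infty$.

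For $l=1,\dots,J$, use the $(m+1)b$ digits following position $lq$ in the first coordinate, and those following position $\Lambda-lq$ in the second. Divide them into $b$ groups of size $m+1$, and define $\zeta_{l,i}$, $A_l$, and $G_S$ as in (8). Let

$$f_{0,n}=G_{\{1,\dots,J\}},\qquad g=\prod_lG_{\{l\}}.$$

These densities have the same coefficient for every Walsh function involving at most one index. A Walsh function with smallest index $l$ and largest index $l+i$, $i\ge1$, has depth $p=((l+i)q,\Lambda-lq,0,\dots,0)$, and $|p|\ge L+iq/3$. For given $l$ and $i$ there are at most $M^{2i}$ such functions. Lemma 2 gives

$$\lambda^{-1/2}\|f_{0,n}-g\|_*\le CJ\sum_{i\ge1}M^{2i}2^{-siq/3}\le CJ/M.$$

Next, $g=f_\psi$ with $\psi=\sum_l\psi_l$, where $\psi_l=\log(G_{\{l\}}/(1-\theta))$ takes values in $[0,\log(1+M)]$. Each $\psi_l$ has a shape $p$ with $|p|=\Lambda+2(m+1)b$. Lemma 1 with $h=b$ and $\Delta=q/3$ gives $w=\sum_l\chi_l\psi_l\in V_\ell$ with

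$$w\le\psi,\qquad\sqrt\lambda\,\|w\|_H\le CJM^{-3}\log M.$$

The exceptional set of $\chi_l$ has measure at most $2dm/M$. It is determined by the $b$ digits following the shape of $\psi_l$ in each coordinate. None of these digits occurs in $g$, because $(m+2)b\le q$. So the set has the same measure under $g$. Consequently,

$$D(g\|f_w)\le g(\psi-w)\le CJM^{-1}\log M,\qquad f_w\le\frac{g}{1-2dmJ/M}\le2g.$$

Thus $\Gamma(g,w)$ is bounded. The set $E$ on which no $A_l$ occurs has $f_w(E)\le2e^{-J\theta}\to0$ and $f_{0,n}(E)\to1$. Corollary 1 completes the proof. ∎

For fixed $\alpha$ and $\ell=\infty$, a fraction $o(1/\log n)$ of outliers is therefore harmless at densities of finite entropy. A fraction of larger order than $\log\log n/\log n$ can destroy the estimate of the uniform density.

**6.3. Isotropic priors.** The last result shows that Theorem 1 depends on the product structure of the prior. The selection of parameters in its proof is a simple form of Struwe's monotonicity argument [25].

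THEOREM 4. *Let $d\ge1$, let $m>d/2$ be an integer, and let $V=H$ be a closed subspace of $H^m(T)$ which contains $C_c^\infty((0,1)^d)$ and carries an equivalent Hilbert norm. For every density $f_0$ there is a sequence $\alpha_n\ge\alpha_0$, depending on $f_0$, for which the method is consistent at $f_0$.*

*Proof.* Condition (1) holds by the Sobolev embedding. Let $u_\lambda$ minimize $j$ with $P_n$ replaced by $f_0$, and denote the minimum by $-\Phi(\lambda)\le0$. With $g_\lambda=f_{u_\lambda}$ we have

$$\lambda u_\lambda=K(f_0-g_\lambda). \tag{14}$$

Let $g$ be the average of $f_0$ on a grid of width comparable to $\lambda^{1/\omega}$. Then $\|K(f_0-g)\|_H\le C\lambda$ and $g\le\lambda^{-C}$ for small $\lambda$. These averages are uniformly integrable, so $\operatorname{Ent}(g)=o(\log(1/\lambda))$. Inequality (5), with $f_0$ in place of $P_n$, gives $\Phi(\lambda)=o(\log(1/\lambda))$.

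Using $u_\lambda$ as a trial function also shows that $\Phi(\lambda/2)\ge\Phi(\lambda)+\lambda\|u_\lambda\|_H^2/4$. Hence

$$\lambda\|u_\lambda\|_H^2\to0$$

along some sequence of dyadic $\lambda\to0$, to which we now restrict.

Partition $T$ into cubes of side $h=1/\lceil\lambda^{-1/(2m)}\rceil$. Let $[t]$ be the lower corner of the cube containing $t$, and put $v_t(y)=\log g_\lambda([t]+hy)$ for $y\in T$. The Sobolev seminorms satisfy

$$\int_T|v_t|_{H^m}^2\,dt=h^{2m}|u_\lambda|_{H^m}^2\to0.$$

For $\phi\in C_c^\infty((0,1)^d)$, test (14) with a sum of rescaled copies of $\pm\phi$, one on each cube. This sum has norm $O(h^{-m})$, and $\lambda\|u_\lambda\|_Hh^{-m}\to0$. Also $f_0([t]+hy)\to f_0(t)$ in $L_1(T\times T)$. With suitable signs we obtain

$$\int_T\Big|\int_T\big(e^{v_t(y)}-f_0(t)\big)\phi(y)\,dy\Big|\,dt\to0.$$

Take a countable family of nonzero $\phi\ge0$ such that every ball in $T$ contains the support of one of them. Along a subsequence, the integrands with respect to $t$ in the last two displays tend to zero for almost every $t$ and all these $\phi$.

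Fix such a $t$ with $f_0(t)>0$. By the Bramble–Hilbert lemma and the Sobolev embedding, there are polynomials $z_\lambda$ of degree less than $m$ with $\|v_t-z_\lambda\|_\infty\to0$. Thus $\int e^{z_\lambda}\phi\to f_0(t)\int\phi$.

If the $z_\lambda$ were unbounded, a normalized subsequence would converge to a nonzero polynomial. Then $e^{z_\lambda}$ would tend uniformly to $0$ or to $\infty$ on some ball, which is impossible. So the $z_\lambda$ are bounded, and every limit equals $\log f_0(t)$. Hence $g_\lambda(t)\to f_0(t)$, and

$$\|g_\lambda-f_0\|_1=2\int_T(f_0-g_\lambda)_+\to0.$$

For fixed $\lambda$ and $\alpha=n\lambda$, apply Proposition 1 with $w=u_\lambda$ and $g=g_\lambda$. By (14) the bound (3) equals $Z_n/(2n\lambda)+\tau_n$, which tends to zero in mean. Letting $\lambda$ move sufficiently slowly along the subsequence proves the theorem. ∎

## 7. Concluding remarks.

We have shown that, with the regularization parameter bounded away from zero, density estimation with mixed Sobolev Gaussian priors is not universally consistent for $d\ge2$. For $d\ge3$ it cannot be repaired by tuning that parameter or the sparse grid level. This does not conflict with the bounds in [5], which concern the discretization error for fixed data, and by Theorem 2 the method remains consistent at all densities of finite entropy.

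Several questions remain open. We have not treated parameters $\alpha_n\to0$ or full grid discretizations. For $d=2$ we do not know whether a data-dependent choice of parameters restores universal consistency. We also do not know whether the exponent $(d-2)/(d-1)$ in Theorem 1 is optimal, or whether the factor $\log L_n$ in Theorem 3 is needed.
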